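# A SHORT PROOF OF THE CHUA–HIEN CONVERGENCE THEOREM FOR SMOOTHING NEWTON CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Chua and Hien [*SIAM J. Optim.*, 25 (2015), pp. 1034–1063] for a barrier-based smoothing Newton continuation algorithm. For a variational inequality with a differentiable monotone map and a nonempty bounded solution set, every infinite sequence of outer iterates is bounded and accumulates only at solutions. The sequence converges superlinearly if the barrier has a finite parameter and an o-minimally definable gradient, the map is locally Lipschitz, and, at one accumulation point, the map is semismooth and the Newton systems are uniformly nonsingular. One monotonicity inequality replaces the degree theory behind the global part, and the ordinary chain rule replaces the nonsmooth analysis behind the local part. We also prove that the inner loop terminates when the map is continuously differentiable, and show by example that it can fail to terminate otherwise.

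**Key words.** variational inequalities, smoothing Newton continuation, superlinear convergence, barriers, o-minimal structures

**AMS subject classifications.** 90C33, 65K05, 47J20

## 1. Introduction

Fix a Euclidean space $\mathbb E$, a closed convex set $X\subseteq\mathbb E$ with $\operatorname{int}(X)\neq\emptyset$, and a differentiable monotone map $F:\mathbb E\to\mathbb E$. A point $x\in X$ solves the variational inequality $VI(X,F)$ if
$$\langle F(x),u-x\rangle\ge0\quad\text{for all }u\in X.$$
Writing $\Pi_X$ for the projector onto $X$, we define the *natural map*
$$G(x,y)=\bigl(x-\Pi_X(x-y),\ F(x)-y\bigr).$$
Its zeros are the pairs $(x,F(x))$ in which $x$ is a solution.

For second-order cones, Hayashi, Yamashita, and Fukushima [9] solved $G=0$ by applying damped Newton steps to smoothed and regularized versions of $G$. Chua and Hien [3] carried this algorithm over to general $X$, using the barrier-based smoothing of Chua and Li [4]. Their main result [3, Theorem 4.3] concerns locally Lipschitz $F$ and has two parts. The global part gives bounded iterates that accumulate at a zero of $G$, provided that the solution set is nonempty and bounded. The local part gives superlinear convergence when, in addition, the barrier has a finite parameter and a definable gradient, $F$ is semismooth at the solution, and the Newton systems are uniformly nonsingular there.

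Each part rests on a substantial outside result. The global part is quoted from [9], where it is derived from the degree-based theory of weakly univalent maps [7, section 3.6]. Hayashi [8] later extended that approach beyond monotone maps. The local part uses the theorem of Bolte, Daniilidis, and Lewis [2] that locally Lipschitz definable maps are semismooth. The shortest proof of that theorem known to us, due to Davis and Drusvyatskiy [5], combines an argument along a definable curve with stratification and a projection formula for Clarke subgradients. A later paper of Hien and Chua [10] proves superlinear convergence of a different algorithm without definability, but its hypotheses force $\Pi_X$ to be differentiable at the relevant point.

We prove both parts without these results, by means of two observations.

First, the residual of the smoothed equation can be absorbed into a *shift of the argument of $F$*. Each iterate then yields an exact zero of a strongly monotone map, and these maps converge pointwise to $F$ on $\operatorname{int}(X)$. The resulting inequality bounds the inner iterates. Together with Minty's lemma [12] and the classical use of recession directions (see [1]), it also bounds the outer iterates and identifies their accumulation points.

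Second, the algorithm evaluates Jacobians only at positive smoothing parameters, where the smoothed projector is continuously differentiable. We borrow the curve argument of [2] and [5, Theorem 3.2], but keep the curve inside this region. The ordinary chain rule then suffices, so neither generalized Jacobians nor stratifications are needed. From o-minimal geometry we use only the one-variable monotonicity theorem and definable choice. The final estimate, which shows that the full Newton step is accepted, is a condensed form of the one in [3].

Two points about the statement should be made at the outset.

1. The assertion in [3] that the algorithm generates a sequence requires its inner loop to terminate. We prove termination for continuously differentiable $F$, which is the setting of [9]. Appendix A shows that termination can fail when $F$ is only differentiable and Lipschitz, which the wording of [3] permits. All other conclusions are proved, for every infinite sequence that the algorithm generates, under the hypotheses of [3] alone.
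2. As in the proof in [3], rates are Q-rates for the pairs $(x_k,y_k)$. The $x$-components inherit them as R-rates.

Section 2 collects the background, and section 3 proves two estimates for the smoothed projector. Section 4 states the algorithm and proves the theorem.

**1.1. Notation.** We write $\mathbf J$ for a derivative and add a subscript for a partial derivative. The identity map is $I$, and linear maps carry the operator norm. Points of $\mathbb E^2$ are written $w=(x,y)$, with $\|w\|^2=\|x\|^2+\|y\|^2$. When discussing definability, we identify $\mathbb E$ with $\mathbb R^n$.

## 2. Background

**2.1. Monotone variational inequalities.** Monotonicity of $F$ means that $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v$. It implies $\langle \mathbf JF(u)h,h\rangle\ge0$ for all $u,h$.

LEMMA 2.1 (Minty). *A point $x\in X$ solves $VI(X,F)$ if and only if $\langle F(u),x-u\rangle\le0$ for all $u\in\operatorname{int}(X)$.*

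*Proof.* If $x$ is a solution, then $\langle F(u),x-u\rangle\le\langle F(x),x-u\rangle\le0$. Conversely, the stated inequality extends by continuity to all $u\in X$. For $v\in X$, put $u=x+t(v-x)$, divide by $t$, and let $t\downarrow0$. ∎

**2.2. Semismoothness.** A differentiable, locally Lipschitz map $F$ that is semismooth at $x^*$ satisfies
$$F(x)-F(x^*)-\mathbf JF(x)(x-x^*)=o(\|x-x^*\|)\quad\text{as }x\to x^*; \tag{2.1}$$
see [13]. It is *$\gamma'$-order semismooth* at $x^*$, where $0<\gamma'\le1$, if the left side is $O(\|x-x^*\|^{1+\gamma'})$. These estimates are all that we use of the two notions.

**2.3. O-minimal structures.** An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*, as are maps with definable graphs. Anything described by a first-order formula in definable data is definable. In particular, this applies to compositions, inverses, derivatives, and suprema.

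The structure is *polynomially bounded* if each definable $g:(s_0,\infty)\to\mathbb R$ satisfies $|g(s)|\le s^N$ for some integer $N\ge1$ and all large $s$.

We need two basic facts [6, 4.1 and 4.5].

* *Monotonicity theorem.* A definable function $g:(0,\delta)\to\mathbb R$ is, on some interval $(0,\delta')$, continuously differentiable and either constant or strictly monotone.
* *Definable choice.* If $A\subseteq(0,1)\times\mathbb R^n$ is definable and projects onto $(0,1)$, then $A$ contains the graph of a definable map $(0,1)\to\mathbb R^n$.

LEMMA 2.2. *Let $g:(0,1)\to\mathbb R$ be definable, and let $t\downarrow0$.*

(i) *If $g$ is bounded, then $tg'(t)\to0$.*

(ii) *If $0\le g(t)\to0$ and the structure is polynomially bounded, then $g(t)=O(t^{\gamma_0})$ for some $\gamma_0>0$.*

*Proof.* (i) The definable function $tg'(t)$ is monotone near $0$, so it has a limit in $[-\infty,\infty]$. If the limit were nonzero, then $g'$ or $-g'$ would exceed $c/t$ near $0$ for some $c>0$. Integration would then show that $g$ is unbounded.

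(ii) Near $0$, the function $g$ either vanishes or is continuous and strictly increasing. In the latter case, $1/g^{-1}(1/s)\le s^N$ for some $N$ and all large $s$. Taking $s=1/g(t)$ gives $g(t)\le t^{1/N}$. ∎

## 3. Barrier-based smoothing approximations

By a *barrier* we mean a convex, twice continuously differentiable function $f:\operatorname{int}(X)\to\mathbb R$ that tends to $\infty$ at each boundary point of $X$. It is a *$\vartheta$-barrier*, where $0\le\vartheta<\infty$, if
$$\langle\nabla f(u),h\rangle^2\le\vartheta\langle h,\nabla^2f(u)h\rangle\quad\text{for all }u\in\operatorname{int}(X),\ h\in\mathbb E.$$

For $z\in\mathbb E$ and $\mu>0$, the strongly convex function $\frac12\|u-z\|^2+\mu^2f(u)$ tends to $\infty$ at the boundary of $X$ and at infinity. It therefore has exactly one critical point $p=p(z,\mu)\in\operatorname{int}(X)$, characterized by
$$p+\mu^2\nabla f(p)=z. \tag{3.1}$$
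By the implicit function theorem, $p$ is continuously differentiable on $\mathbb E\times(0,\infty)$, and
$$(I+B)\,\mathbf J_zp=I,\qquad (I+B)\,\mathbf J_\mu p=-2\mu\nabla f(p), \tag{3.2}$$
where $B=\mu^2\nabla^2f(p)$ is positive semidefinite. We set $p(z,0)=\Pi_X(z)$.

The Lipschitz estimate below appears in [3, Theorem 3.4]. We obtain it directly from (3.2).

PROPOSITION 3.1. *If $f$ is a $\vartheta$-barrier, then $\|\mathbf J_zp\|\le1$ and $\|\mathbf J_\mu p\|\le\sqrt\vartheta$ for $\mu>0$. Moreover,*
$$\|p(z,\mu)-p(z',\mu')\|\le\|z-z'\|+\sqrt\vartheta\,|\mu-\mu'|\quad\text{for all }z,z'\in\mathbb E,\ \mu,\mu'\ge0. \tag{3.3}$$

*Proof.* The first bound is immediate from (3.2). For $h=\mathbf J_\mu p$, we have
$$\|h\|^2+\langle h,Bh\rangle=-2\mu\langle\nabla f(p),h\rangle\le2\sqrt{\vartheta\langle h,Bh\rangle}\le\vartheta+\langle h,Bh\rangle .$$
This gives the second bound, and hence (3.3) for positive parameters. In particular, $p(z,\mu)$ has a limit $q\in X$ as $\mu\downarrow0$. For $u\in\operatorname{int}(X)$, monotonicity of $\nabla f$ gives
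$$\langle z-p,u-p\rangle=\mu^2\langle\nabla f(p),u-p\rangle\le\mu^2\langle\nabla f(u),u-p\rangle\to0.$$
Thus $\langle z-q,u-q\rangle\le0$ for all $u\in X$. So $q=\Pi_X(z)$, and (3.3) extends to zero parameters. ∎

**3.1. Definability and superlinear approximation.** Fix $z^*\in\mathbb E$, and consider the linearization error
$$R(z,\mu)=p(z,\mu)-\Pi_X(z^*)-\mathbf J_zp(z,\mu)(z-z^*)\qquad(\mu>0).$$
For $0<t<1$, put
$$\omega(t)=\sup\bigl\{\|R(z,\mu)\|/t:\ \|z-z^*\|\le t,\ 0<\mu\le t^2\bigr\}.$$

PROPOSITION 3.2. *If $f$ is a $\vartheta$-barrier and $\nabla f$ is definable in an o-minimal structure, then $\omega(t)\to0$ as $t\downarrow0$. If the structure is polynomially bounded, then $\omega(t)=O(t^{\gamma_0})$ for some $\gamma_0>0$.*

*Proof.* Proposition 3.1 shows that $\omega$ is finite. By (3.1), $p$ is definable on $\mathbb E\times(0,\infty)$, and hence so are $R$ and $\omega$. Choose a definable curve $(z(t),\mu(t))$ that satisfies the constraints in the supremum and has $\|R(z(t),\mu(t))\|/t\ge\omega(t)/2$. The definable maps
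$$a(t)=\frac{z(t)-z^*}{t},\qquad b(t)=\frac{p(z(t),\mu(t))-\Pi_X(z^*)}{t},\qquad c(t)=\frac{\mu(t)}{t}$$
are bounded, the second by (3.3). Applying Lemma 2.2(i) to each coordinate gives $ta',tb',tc'\to0$. Also $0<c\le t$.

Because $\mu(t)>0$, we may differentiate the identity $tb=p(z^*+ta,\,tc)-\Pi_X(z^*)$ for small $t$ by the ordinary chain rule:
$$b+tb'=\mathbf J_zp\,(a+ta')+\mathbf J_\mu p\,(c+tc').$$
Both partial derivatives are bounded, so
$$\frac{R(z(t),\mu(t))}{t}=b-\mathbf J_zp\,a=\mathbf J_zp\,(ta')-tb'+\mathbf J_\mu p\,(c+tc')\longrightarrow0 .$$
Hence $\omega(t)\to0$. The second assertion follows from Lemma 2.2(ii). ∎

## 4. Smoothing Newton continuation algorithm

For $w=(x,y)$ and $\mu\ge0$, the smoothed and regularized natural map is
$$H(w,\mu)=\bigl(x-p(x-y,\mu),\ F(x)+\mu x-y\bigr),$$
so that $H(\cdot,0)=G$. The global analysis rests on the following lemma.

LEMMA 4.1 (shifting the residual). *Let $f$ be any barrier, let $\mu>0$, and write $H(w,\mu)=(r,s)$. Put $q=x-r$ and*
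$$T(u)=F(u+r)+\mu(u+r)+\mu^2\nabla f(u)-r-s .$$
*Then $q\in\operatorname{int}(X)$, and*
$$\langle T(u),q-u\rangle\le-\mu\|q-u\|^2\quad\text{for all }u\in\operatorname{int}(X). \tag{4.1}$$

*Proof.* We have $q=p(x-y,\mu)$, so (3.1) gives $y=r-\mu^2\nabla f(q)$. Substituting this and $x=q+r$ into $F(x)+\mu x-y=s$ yields $T(q)=0$. Since $F$ and $\nabla f$ are monotone, $\langle T(q)-T(u),q-u\rangle\ge\mu\|q-u\|^2$. ∎

The algorithm in [3] carries a smoothing parameter and a regularization parameter. They have the same initial value and the same update, so we write $\mu_k$ for both.

ALGORITHM 4.2 ([9], in the form of [3, Algorithm 4.2]). Choose $w_0\in\mathbb E^2$, $\beta,\kappa>0$, $\alpha\in(0,1)$, $0<\bar\eta\le\eta<1$, and $\sigma\in(0,1/2)$. Put $\mu_0=\|G(w_0)\|$. For $k=0,1,\dots$, stop if $G(w_k)=0$, and otherwise do the following.

*Step 1.* Put $v_{k0}=w_k$, and run Steps 1a–1d for $j=0,1,\dots$.

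* *Step 1a.* Solve $\mathbf J_wH(v_{kj},\mu_k)\,d_{kj}=-H(v_{kj},\mu_k)$.
* *Step 1b.* If $\|H(v_{kj}+d_{kj},\mu_k)\|\le\beta\eta^k$, leave Step 1 with $w_{k+1}=v_{kj}+d_{kj}$.
* *Step 1c.* Put $v_{k,j+1}=v_{kj}+\lambda_{kj}d_{kj}$, where $\lambda_{kj}$ is the first $\lambda$ among $1,\alpha,\alpha^2,\dots$ for which
$$\|H(v_{kj}+\lambda d_{kj},\mu_k)\|^2\le(1-2\sigma\lambda)\|H(v_{kj},\mu_k)\|^2.$$
* *Step 1d.* If $\|H(v_{k,j+1},\mu_k)\|\le\beta\eta^k$, leave Step 1 with $w_{k+1}=v_{k,j+1}$.

*Step 2.* Put $\mu_{k+1}=\min\{\kappa\|G(w_{k+1})\|^2,\ \mu_0\bar\eta^{k+1}\}$.

If the algorithm stops, it has found a solution. Until then $\mu_k>0$, and for $k\ge1$,
$$\|H(w_k,\mu_{k-1})\|\le\beta\eta^{k-1},\qquad\mu_k\le\mu_0\eta^k,\qquad\mu_k\le\kappa\|G(w_k)\|^2. \tag{4.2}$$

THEOREM 4.3. *Let $f$ be a barrier, let $F$ be differentiable and monotone, and suppose that $VI(X,F)$ has a nonempty bounded solution set.*

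(i) *Steps 1a and 1c can always be carried out. If $F$ is continuously differentiable, then every execution of Step 1 terminates.*

(ii) *Every infinite sequence $\{w_k\}$ generated by Algorithm 4.2 is bounded, and all of its accumulation points are zeros of $G$.*

(iii) *Let $w^*=(x^*,y^*)$ be an accumulation point of such a sequence, and suppose that*

1. *$f$ is a $\vartheta$-barrier whose gradient is definable in an o-minimal structure (respectively, a polynomially bounded one);*
2. *$F$ is locally Lipschitz, and is semismooth (respectively, $\gamma'$-order semismooth) at $x^*$; and*
3. *$\|\mathbf J_wH(w_k,\mu_k)^{-1}\|$ is bounded along each subsequence that converges to $w^*$.*

*Then $w_{k+1}=w_k+d_{k0}$ for all large $k$, the whole sequence converges to $w^*$, and*
$$\|w_{k+1}-w^*\|=o(\|w_k-w^*\|)$$
*(respectively, $\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^{1+\gamma})$ for some $\gamma\in(0,\gamma']$). In particular, $x_k$ converges to the solution $x^*$ R-superlinearly (respectively, with R-order at least $1+\gamma$).*

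*Proof.* (i) Fix $k$, write $\mu=\mu_k$, and drop the index $k$ from the inner iterates. By (3.2), a vector $(a,b)$ in the kernel of $\mathbf J_wH(w,\mu)$ satisfies $b=-Ba$ and $b=(\mathbf JF(x)+\mu I)a$. Hence
$$0=\langle(\mathbf JF(x)+\mu I+B)a,a\rangle\ge\mu\|a\|^2,$$
so $a=b=0$. Thus Step 1a has a unique solution.

The function $\phi=\|H(\cdot,\mu)\|^2$ has derivative $-2\phi(v_j)$ at $v_j$ in the direction $d_j$. Step 1c is reached only if $\phi(v_j)>0$, and its test then holds for all small $\lambda>0$.

Now let $F$ be continuously differentiable, and suppose that Step 1 never ends. Then $\phi(v_j)$ decreases but stays above $(\beta\eta^k)^2$. Apply Lemma 4.1 at each $v_j$, with one fixed $u$. The residuals $(r,s)$ are bounded, and hence so are the vectors $T(u)$. By (4.1), $\mu\|q-u\|\le\|T(u)\|$. Thus $q$, $x=q+r$, and $y=F(x)+\mu x-s$ remain bounded.

So $\{v_j\}$ is bounded, and so is $\{d_j\}$, since the Newton direction is a continuous function on $\mathbb E^2$. As $\nabla\phi$ is uniformly continuous on bounded sets,
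$$\phi(v_j+\lambda d_j)=(1-2\lambda)\phi(v_j)+o(\lambda)\quad\text{as }\lambda\downarrow0,\text{ uniformly in }j.$$
Because $(1-\sigma)\phi(v_j)$ is bounded away from $0$, the test in Step 1c holds for all $\lambda$ below a threshold independent of $j$. Therefore $\inf_j\lambda_j>0$. This forces $\phi(v_j)\to0$, a contradiction.

(ii) Apply Lemma 4.1 at $(w_k,\mu_{k-1})$ to obtain $r_k,s_k,q_k,T_k$. By (4.2), $r_k$, $s_k$, and $\mu_{k-1}$ tend to $0$. Thus, for each $u\in\operatorname{int}(X)$,
$$T_k(u)\to F(u)\qquad\text{and}\qquad\langle T_k(u),q_k-u\rangle\le0. \tag{4.3}$$

Suppose that $\{q_k\}$ is unbounded. Pass to a subsequence with $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to h$. Dividing the inequality in (4.3) by $\|q_k\|$ gives $\langle F(u),h\rangle\le0$ for all $u\in\operatorname{int}(X)$. Take a solution $\bar x$ and any $t\ge0$. Since $X$ is closed and convex,
$$\bar x+th=\lim_k\Bigl(\bar x+\frac{t}{\|q_k\|}(q_k-\bar x)\Bigr)\in X.$$
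Lemma 2.1, applied to $\bar x$, gives $\langle F(u),\bar x+th-u\rangle\le0$ for all $u\in\operatorname{int}(X)$. By the same lemma, $\bar x+th$ is a solution. As $\|h\|=1$, this contradicts the boundedness of the solution set.

Hence $q_k$, $x_k=q_k+r_k$, and $y_k=F(x_k)+\mu_{k-1}x_k-s_k$ are bounded. Any accumulation point $(x^*,y^*)$ has $x^*\in X$ and $y^*=F(x^*)$. By (4.3) and Lemma 2.1, $x^*$ is a solution.

(iii) Put
$$e_k=\|w_k-w^*\|>0,\qquad A_k=\mathbf J_wH(w_k,\mu_k),\qquad z_k=x_k-y_k,\qquad z^*=x^*-y^*.$$
We first work along an arbitrary subsequence on which $e_k\to0$.

By (3.3) and hypothesis 2, $H$ is Lipschitz near its zero $(w^*,0)$. So (4.2) gives $\mu_k=O(e_k^2)$. Thus there is a constant $C$ with $\|z_k-z^*\|\le Ce_k$ and $\mu_k\le(Ce_k)^2$, and eventually
$$\|R(z_k,\mu_k)\|\le Ce_k\,\omega(Ce_k).$$
Since $x^*=\Pi_X(z^*)$ and $y^*=F(x^*)$, the Newton equation can be written as
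$$-A_k(w_k+d_{k0}-w^*)=\begin{pmatrix}-R(z_k,\mu_k)\\ F(x_k)-F(x^*)-\mathbf JF(x_k)(x_k-x^*)+\mu_kx^*\end{pmatrix}.$$
Proposition 3.2, (2.1), and hypothesis 3 now give
$$\|w_k+d_{k0}-w^*\|=o(e_k)\qquad\bigl(\text{respectively, }O(e_k^{1+\gamma}),\ \gamma=\min\{\gamma_0,\gamma'\}\bigr). \tag{4.4}$$

It follows that $\|d_{k0}\|/e_k\to1$. Using hypothesis 3 and (4.2), we obtain
$$e_k=O(\|H(w_k,\mu_k)\|)=O\bigl(\|H(w_k,\mu_{k-1})\|+|\mu_k-\mu_{k-1}|\bigr)=O(\eta^k).$$
Consequently,
$$\|H(w_k+d_{k0},\mu_k)\|=O\bigl(\|w_k+d_{k0}-w^*\|+\mu_k\bigr)=o(e_k)=o(\eta^k). \tag{4.5}$$

Call an index $k$ *good* if Step 1b accepts $w_k+d_{k0}$ and $e_{k+1}\le e_k/2$. By (4.4) and (4.5), every subsequence converging to $w^*$ eventually consists of good indices. Hence there is a $\delta>0$ such that every $k$ with $e_k\le\delta$ is good. Some $k$ has $e_k\le\delta$, because $w^*$ is an accumulation point, and by induction all later indices are good. Thus $w_k\to w^*$. Now (4.4) applies to the whole sequence and gives the asserted rates. ∎

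## 5. Conclusion

The global part of the theorem of Chua and Hien follows from inequality (4.1), which holds for monotone $F$ and any barrier. For a $\vartheta$-barrier, definability enters the local part only through Proposition 3.2. The superlinear estimate there comes down to the fact that $tg'(t)\to0$ for a bounded definable function of one variable.

We close with a question. The map in Appendix A is not semismooth at the point where the inner iterates stall. We do not know whether Step 1 must terminate when $F$ is monotone, differentiable, and semismooth everywhere.

## Appendix A. Failure of termination without continuous differentiability

We construct a differentiable, Lipschitz, strongly monotone map for which Step 1 never ends. The example plays no role in the proof of Theorem 4.3. As in an example of Jarre and Toint [11], we prescribe the iterates first and then perturb the function to produce the required Newton directions.

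Take $X=\mathbb E=\mathbb R$ and $f=0$, so that $p(z,\mu)=z$. Let $\alpha=\sigma=1/4$, $\beta=1$, and $w_0=(1,0)$. For $j\ge0$, define
$$\ell_j=4^{-j-1},\qquad c_j=\frac1{2+2\sqrt{1-\ell_j/2}}\in\Bigl(\frac14,\frac13\Bigr),\qquad \xi_0=1,\qquad \xi_{j+1}=(1-\ell_jc_j)\xi_j .$$
Then $(1-\ell_jc_j)^2=1-\ell_j/2$, and therefore
$$(1-\lambda c_j)^2\le1-\lambda/2\iff0\le\lambda\le\ell_j. \tag{A.1}$$
The points $\xi_j$ decrease to a limit $\xi$ that satisfies
$$\xi\ge\Bigl(1-\frac13\sum_{i\ge j}\ell_i\Bigr)\xi_j=\Bigl(1-\frac49\ell_j\Bigr)\xi_j\quad\text{for all }j. \tag{A.2}$$
In particular, $\xi\ge8/9$.

Choose a continuously differentiable function $\chi$ supported in $[-1,1]$, with $\chi(0)=0$, $\chi'(0)=1$, and $\chi'\ge-1/12$. Choose $\delta_j>0$ so small that the intervals $[\xi_j-\delta_j,\xi_j+\delta_j]$ are disjoint and $\delta_j=o(\xi_j-\xi)$. Put
$$F(x)=x+\sum_{j\ge0}\Bigl(\frac2{c_j}-2\Bigr)\delta_j\,\chi\Bigl(\frac{x-\xi_j}{\delta_j}\Bigr).$$
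The sum is locally finite away from $\xi$, and it is $o(|x-\xi|)$ as $x\to\xi$. Hence $F$ is differentiable. Since $4<2/c_j-2<6$, the derivative $F'$ is bounded and at least $1/2$. Moreover, $F(x)=x$ for $x\le\xi$ and at every $\xi_j$. So $F$ is Lipschitz and strongly monotone, and $0$ is the only solution of $VI(X,F)$.

We have $\mu_0=1$ and $H((x,y),1)=(y,\ F(x)+x-y)$. At $(\xi_j,0)$, the Newton direction is $(-c_j\xi_j,0)$. A trial step $\lambda>\ell_j$ satisfies $\lambda\ge4\ell_j$, so by (A.2) it leads to
$$x=(1-\lambda c_j)\xi_j<(1-\ell_j)\xi_j<\xi .$$
The step $\lambda=\ell_j$ leads to $x=\xi_{j+1}$. Thus $F(x)=x$ at every trial point, and the test in Step 1c is the inequality in (A.1). The line search therefore returns $\ell_j$ and moves to $(\xi_{j+1},0)$.

Finally, every trial point has $x>\frac23\cdot\frac89>\frac12$, so that $\|H\|=2x>\beta$ there. The tests in Steps 1b and 1d always fail, and $w_1$ is never produced.
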